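\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Exp}{Exp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Length of a Cycle:\\ A Short Convergence Proof for Tangent Subspace Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Gutman and Ho-Nguyen for tangent subspace descent, their extension of cyclic block coordinate descent to Riemannian manifolds. The proof tracks the distance $\ell$ travelled in a cycle of $m$ steps. The objective falls by a multiple of $\ell^2/m$, and a single block, the one holding the largest part of the gradient, shows that $\ell$ cannot be small unless the gradient is. These two facts give the non-convex and geodesically convex rates. We recover the original constants for all admissible parameters, and we also deduce the companion theorem for randomized rules.
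\end{abstract}

\section{Introduction}

Block coordinate descent minimizes a function on $\R^n$ by splitting the variables into $m$ blocks and taking a gradient step in one block at a time. Gutman and Ho-Nguyen \cite{GH} carried this method over to the problem
\[
f^*=\min_{x\in M}f(x),
\]
where $M$ is a Riemannian manifold. Their algorithm, \emph{tangent subspace descent} (TSD), replaces a block by a subspace of the current tangent space. If $Q_k$ is the orthogonal projection onto that subspace, a step reads
\[
y^k=\Exp_{y^{k-1}}\bigl(-\alpha_kQ_k\nabla f(y^{k-1})\bigr),
\]
and $m$ steps form a \emph{cycle}.

Their main result \cite[Theorem 4.5]{GH} concerns $(\gamma,r)$-gap ensuring rules. Under such a rule, the subspaces of any cycle that stays within distance $r$ of its start are $\gamma$-close to an orthogonal decomposition. The theorem says that $t$ cycles produce a gradient of norm $\cO(m/\sqrt t)$, and an optimality gap of $\cO(m^2/t)$ when $f$ is geodesically convex. This paper gives a simpler proof.

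\subsection{Contributions and Related Work}

The proof in \cite{GH} divides the cycles into long and short ones. Long cycles are easy, because travelling far forces the objective down. The work lies in the short cycles, which require an auxiliary seminorm, a decrease lemma in that seminorm, a chaining lemma and a norm equivalence \cite[Lemmas 4.1 and 4.3, Proposition 4.2]{GH}. The two kinds of cycle are then counted separately. Our contributions are the following.

\begin{itemize}
\item We show that the easy estimate is enough for every cycle. Some block holds a $1/\sqrt m$ share of the initial gradient. When its turn comes, either that share is still there and the step is long, or the gradient has changed and the earlier steps were long. So the length of the cycle is bounded below (Lemma \ref{lem:length}), and both rates follow without any of the four devices above.

\item We obtain the theorem with its original constants (Theorem \ref{thm:main}). The one-block argument gives them when $m\ge2$ and no block smoothness constant exceeds the global one. One further display covers the other parameter values.

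\item We pass from decrease to rates by one elementary lemma, with no count of long cycles. It also gives the randomized result \cite[Theorem 5.2]{GH}.
\end{itemize}

The analysis in \cite{GH} extends that of Beck and Tetruashvili \cite{BT}, who bound each block of the gradient and add the squares. Hamed and Hosseini \cite{HH} adapt it to retractions and vector transports. Han, Jawanpuria and Mishra \cite{HJM} likewise follow the classical Euclidean analysis for cyclic rules on matrix manifolds. Peng and Vidal \cite{PV} avoid parallel transport, but only on products of embedded manifolds. The journal version \cite{GH23} of \cite{GH} uses a norm condition in place of the gap condition; Example \ref{ex:weak} treats hypotheses of that type. Our numbering and comparisons of constants refer to \cite{GH}.

Several of our ingredients are borrowed. Lemma \ref{lem:length}(a) is the long-cycle estimate in the proof of \cite[Lemma 4.4]{GH}. Comparing a block of the gradient at the start of a cycle with the same block at its turn goes back at least to \cite{BT}, and the further display mentioned above is a condensed form of the summation used there. The reciprocal argument in Lemma \ref{lem:rates} is standard and appears in both papers. Arguing from one well-aligned direction is classical in direct search \cite{KLT}. The closest precedent we know for cyclic methods is due to Mazumder and Wang \cite[Appendix A.2]{MW}, who use a single vertex of a polytope to bound the optimality gap by a sum of step lengths. What we add is the observation that an argument of this kind makes the separate analysis of short cycles unnecessary for TSD.

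\subsection{Outline}

Section \ref{sec:manifolds} fixes notation and turns sufficient decrease into rates. Section \ref{sec:tsd} states the algorithm. Section \ref{sec:det} proves the main theorem and examines its hypotheses. Section \ref{sec:rand} treats randomized rules.

\section{Optimization on Manifolds}\label{sec:manifolds}

We work in the setting of \cite{GH}. The manifold $M$ is complete and connected, with distance $d$ and exponential map $\Exp$. The function $f$ is continuously differentiable and attains its minimum $f^*$ at some $x^*$. We omit base points from inner products and norms, and write $[m]=\{1,\dots,m\}$. Recall that $d(x,\Exp_xv)\le\|v\|$, and that every $y\in M$ equals $\Exp_xv$ for some $v$ with $\|v\|=d(x,y)$.

The function $f$ is \emph{$L_f$-smooth} if
\begin{equation}\label{eq:smooth}
\|\Gamma\nabla f(x)-\nabla f(y)\|\le L_f\,d(x,y)
\end{equation}
whenever $\Gamma$ is parallel transport along a geodesic from $x$ to $y$. Each such $\Gamma$ is a linear isometry. Integrating \eqref{eq:smooth} along $\tau\mapsto\Exp_x(\tau v)$ gives
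\begin{equation}\label{eq:upper}
f(\Exp_xv)\le f(x)+\ip{\nabla f(x)}{v}+\frac{L_f}{2}\|v\|^2 .
\end{equation}
The function $f$ is \emph{g-convex} if $f(\Exp_xv)\ge f(x)+\ip{\nabla f(x)}{v}$ whenever $\|v\|=d(x,\Exp_xv)$. Taking $\Exp_xv=x^*$ then gives
\begin{equation}\label{eq:convex}
f(x)-f^*\le d(x,x^*)\,\|\nabla f(x)\| .
\end{equation}

All our rates come from the next lemma, in which $A_s$ plays the role of an optimality gap and $G_s$ that of a gradient norm.

\begin{lemma}[Rates from Sufficient Decrease]\label{lem:rates}
Let $\eta\in(0,\infty)$ and $\eta'\in(0,\infty]$. Suppose that the numbers $A_s,G_s\ge0$ satisfy
\begin{equation}\label{eq:dec}
A_s-A_{s+1}\ge\min\{\eta G_s^2,\eta'\},\qquad s=1,2,\dots\tag{Dec}
\end{equation}
\begin{enumerate}
\item We have $G_s\to0$, and $\min_{s\in[t]}G_s\le\sqrt{A_1/(\eta t)}$ for $t>A_1/\eta'$.
\item If $A_1>0$ and $A_s\le RG_s$ for all $s$, then
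$A_{t+1}\le A_1\big/\bigl(1+\min\{A_1\eta/R^2,\ \eta'/A_1\}\,t\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rates}]
The differences $A_s-A_{s+1}$ are nonnegative and sum to at most $A_1$. So they tend to $0$, and hence so does $G_s$. One of the first $t$ differences is at most $A_1/t<\eta'$, and for that index \eqref{eq:dec} forces $\eta G_s^2\le A_1/t$.

For the second claim we may assume $A_{t+1}>0$. It then follows by summing
\[
\frac1{A_{s+1}}-\frac1{A_s}\ge\frac{A_s-A_{s+1}}{A_s^2}\ge\min\Bigl\{\frac{\eta}{R^2},\frac{\eta'}{A_1^2}\Bigr\}
\]
over $s\in[t]$.
\end{proof}

\section{Tangent Subspace Descent}\label{sec:tsd}

Algorithm \ref{alg} is the method of \cite{GH}. Each pass of its outer loop is a cycle.

\begin{algorithm}[ht]
\caption{Tangent Subspace Descent \cite{GH}}\label{alg}
\KwData{$x^0\in M$, a selection rule $\cP$, an integer $m\ge1$, stepsizes $\alpha_1,\dots,\alpha_m>0$}
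\For{$t=1,2,\dots$}{
  $y^{t,0}:=x^{t-1}$\;
  \For{$k=1,\dots,m$}{
    Obtain from $\cP$ an orthogonal projection $Q_{t,k}$ on $T_{y^{t,k-1}}M$\;
    $y^{t,k}:=\Exp_{y^{t,k-1}}\bigl(-\alpha_kQ_{t,k}\nabla f(y^{t,k-1})\bigr)$\;
  }
  $x^t:=y^{t,m}$\;
}
\end{algorithm}

The projections of a cycle act on different tangent spaces, so they are compared after transport to its starting point. Fix any geodesic from $y^{t,k-1}$ to $y^{t,0}$, let $\Gamma_{t,k}$ be parallel transport along it, and set
\[
P_{t,k}:=\Gamma_{t,k}\,Q_{t,k}\,\Gamma_{t,k}^{-1}.
\]
This is an orthogonal projection on $T_{y^{t,0}}M$. An \emph{orthogonal decomposition} of that space is a family of orthogonal projections whose images are mutually orthogonal and span it.

\section{Deterministic Subspace Selection}\label{sec:det}

Section \ref{sec:proof} proves the main theorem. Section \ref{sec:examples} shows that the range of $\gamma$ cannot be enlarged and that the gap condition can be relaxed.

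\subsection{Convergence via the Length of a Cycle}\label{sec:proof}

The two hypotheses are those of \cite{GH}, except that we also allow $\gamma=0$ and $r=\infty$.

\begin{assumption}[Block Smoothness]\label{ass:block}
There are $L_1,\dots,L_m\in(0,\infty)$ such that, for all $t$ and $k$, inequality \eqref{eq:upper} holds with $L_k$ in place of $L_f$ when $x=y^{t,k-1}$ and $v$ lies in the image of $Q_{t,k}$.
\end{assumption}

\begin{assumption}[$(\gamma,r)$-Gap Ensuring Rule]\label{ass:gap}
Here $\gamma\ge0$ and $r>0$. Every cycle with $\max_{k}d(y^{t,0},y^{t,k})\le r$ admits an orthogonal decomposition $\{P'_{t,k}\}_{k\in[m]}$ of $T_{y^{t,0}}M$ such that each $P'_{t,k}$ has the rank of $P_{t,k}$ and $\|P'_{t,k}-P_{t,k}\|\le\gamma$ in operator norm.
\end{assumption}

Let $L_{\min}$ and $L_{\max}$ be the least and greatest $L_k$, and take $\alpha_k=1/L_k$. Fix a cycle, drop the index $t$, and put
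\[
g:=\nabla f(y^0),\qquad D:=f(y^0)-f(y^m),\qquad
\ell_k:=\frac{\|Q_k\nabla f(y^{k-1})\|}{L_k},\qquad \ell:=\ell_1+\dots+\ell_m .
\]
Thus $\ell_k$ is the length of step $k$, and $\ell$ is the length of the cycle.

\begin{lemma}[Length of a Cycle]\label{lem:length}
Let $f$ be $L_f$-smooth, let Assumptions \ref{ass:block} and \ref{ass:gap} hold, and set $L:=\max\{L_f,L_{\max}\}$. Then
\[
\textup{(a)}\quad D\ge\frac12\sum_{k\in[m]}L_k\ell_k^2\ge\frac{L_{\min}}{2m}\,\ell^2,
\qquad\qquad
\textup{(b)}\quad \ell\ge\min\Bigl\{r,\ \Bigl(\frac1{\sqrt m}-\gamma\Bigr)\frac{\|g\|}{L}\Bigr\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:length}]
(a) The step $v=-Q_k\nabla f(y^{k-1})/L_k$ has $\ip{\nabla f(y^{k-1})}{v}=-L_k\ell_k^2$. By Assumption \ref{ass:block} it lowers $f$ by at least $L_k\ell_k^2/2$. Sum over $k$ and apply Cauchy--Schwarz.

(b) Suppose $\ell\le r$. Since $d(y^0,y^k)\le\ell_1+\dots+\ell_k$, Assumption \ref{ass:gap} supplies a decomposition $\{P_k'\}$. With $h_k:=\Gamma_k\nabla f(y^{k-1})$, write
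\[
P_k'g=(P_k'-P_k)g+P_k(g-h_k)+P_kh_k .
\]
The gap bounds the first term, \eqref{eq:smooth} bounds the second, and the third equals $\Gamma_kQ_k\nabla f(y^{k-1})$. Hence
\begin{equation}\label{eq:block}
\|P_k'g\|\le\gamma\|g\|+L_f(\ell_1+\dots+\ell_{k-1})+L_k\ell_k .
\end{equation}
The right side is at most $\gamma\|g\|+L\ell$. Since $\sum_k\|P'_kg\|^2=\|g\|^2$, the left side is at least $\|g\|/\sqrt m$ for some $k$.
\end{proof}

When $\gamma<1/\sqrt m$, substituting (b) into (a) gives
\begin{equation}\label{eq:oneblock}
D\ge\min\Bigl\{\frac{L_{\min}(1-\sqrt m\gamma)^2}{2m^2L^2}\,\|g\|^2,\ \frac{L_{\min}r^2}{2m}\Bigr\}.
\end{equation}
This has the form \eqref{eq:dec}, so it already yields convergence at the rates $\cO(m/\sqrt t)$ and $\cO(m^2/t)$. (As in \cite{GH}, this notation treats $1-\sqrt m\gamma$ and the other parameters as constants.) It remains only to match the explicit constants.

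\begin{theorem}[{Convergence with Deterministic Rules \cite[Theorem 4.5]{GH}}]\label{thm:main}
Let $f$ be $L_f$-smooth, and run Algorithm \ref{alg} with $\alpha_k=1/L_k$ under Assumptions \ref{ass:block} and \ref{ass:gap}, where $\gamma<1/\sqrt m$. Put
\[
\Delta:=f(x^1)-f^*,\qquad
\eta:=\frac{L_{\min}^2(1-\sqrt m\gamma)^2}{4L_{\max}\bigl(L_{\min}^2+L_f^2(m-1)m\bigr)},\qquad
\eta':=\frac{L_{\min}r^2}{2m}.
\]
\begin{enumerate}
\item We have $\|\nabla f(x^t)\|\to0$, and $\min_{s\in[t]}\|\nabla f(x^s)\|\le\sqrt{\Delta/(\eta t)}$ for $t>\Delta/\eta'$.
\item Every limit point of $\{x^t\}$ is stationary.
\item If $f$ is g-convex, $\Delta>0$, and $\{x:f(x)\le f(x^1)\}$ has diameter $R<\infty$, then
\[
f(x^{t+1})-f^*\le\frac{\Delta}{1+\min\{\Delta\eta/R^2,\ \eta'/\Delta\}\,t}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We claim that every cycle has $D\ge\min\{\eta\|g\|^2,\eta'\}$. Let
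\[
K:=4L_{\max}+4m(m-1)L_f^2/L_{\min}.
\]
Since $L_{\min}\le L_{\max}$, we have $\eta\le(1-\sqrt m\gamma)^2/K$. If $m\ge2$ and $L_{\max}\le L_f$, then $2m^2L^2/L_{\min}\le K$, and the claim follows from \eqref{eq:oneblock}.

For arbitrary $m$ and $L_k$, Lemma \ref{lem:length}(a) gives the claim when $\ell>r$. When $\ell\le r$, take the Euclidean norm of \eqref{eq:block} over $k\in[m]$ in place of its largest entry. The middle term is $0$ for $k=1$ and at most $L_f\ell$ otherwise, so
\[
(1-\sqrt m\gamma)\|g\|\le\sqrt{m-1}\,L_f\ell+\Bigl(\sum_kL_k^2\ell_k^2\Bigr)^{1/2}
\le\sqrt{\frac{2m(m-1)L_f^2D}{L_{\min}}}+\sqrt{2L_{\max}D}\le\sqrt{KD}.
\]
The last two steps use Lemma \ref{lem:length}(a) and $\sqrt a+\sqrt b\le\sqrt{2a+2b}$. This proves the claim.

Now apply Lemma \ref{lem:rates} with $A_s=f(x^s)-f^*$ and $G_s=\|\nabla f(x^s)\|$. Its first part is item 1, and item 2 follows by continuity of $\|\nabla f\|$. In item 3 the sublevel set contains $x^*$ and every $x^s$ with $s\ge1$. So \eqref{eq:convex} gives $A_s\le RG_s$, and the second part of the lemma applies.
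\end{proof}

\begin{remark}
In \cite{GH} the bound in item 1 is the maximum of $\sqrt{(\Delta-\eta'j)/(\eta(t-j))}$ over the possible numbers $j\le\Delta/\eta'$ of long cycles. Ours is the term $j=0$, so it implies theirs. If $\Delta=0$, then $f(x^t)=f^*$ for all $t\ge1$.

Two of our hypotheses are left implicit in the statement in \cite{GH}. The stepsizes $1/L_k$ are fixed in its Lemma 4.1. The inequality $\gamma<1/\sqrt m$ is needed where its Proposition 4.2 is applied, and Example \ref{ex:sharp} shows that the theorem is false without it for every $m\ge2$. For $m=1$ the rank condition lets one take $\gamma=0$.
\end{remark}

\subsection{Examples}\label{sec:examples}

\begin{example}[The Threshold $1/\sqrt m$]\label{ex:sharp}
Let $m\ge2$, $M=\R^m$, $f(x)=\|x\|^2/2$ and $x^0=\mathbf 1=(1,\dots,1)$. Let $Q_{t,k}$ project onto the line through $e_k-\mathbf 1/m$, which is the component of $e_k$ orthogonal to $\mathbf 1$. The angle between this line and the $k$th axis has sine $1/\sqrt m$, and that sine is the distance between the two projections. So the rule is $(\gamma,r)$-gap ensuring for all $\gamma\ge1/\sqrt m$ and all $r$. Yet $Q_{t,k}\nabla f(x^0)=0$, so TSD never leaves the non-stationary point $x^0$.
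\end{example}

\begin{example}[Rules Without a Nearby Decomposition]\label{ex:weak}
For any rule, \eqref{eq:block} holds with $P_k$ in place of $P'_k$ and $\gamma=0$. Assumption \ref{ass:gap} can therefore be weakened to the following: for some $c>0$, each cycle with $\ell\le r$ has one index $k$ with $\|P_kg\|\ge c\|g\|$. The proof of Lemma \ref{lem:length} then gives $\ell\ge\min\{r,c\|g\|/L\}$, and the conclusions of Theorem \ref{thm:main} hold with $\eta=c^2L_{\min}/(2mL^2)$. Likewise, if such cycles satisfy $\sum_k\|P_kg\|^2\ge C^2\|g\|^2$ for some $C>0$, the whole proof goes through with $C$ in place of $1-\sqrt m\gamma$.
\end{example}

\section{Randomized Subspace Selection}\label{sec:rand}

For a randomized rule, $m=1$ and $Q_t:=Q_{t,1}$ is random. The decrease estimate is then immediate, and we use it as in \cite{GH}. Lemma \ref{lem:rates} and monotone convergence supply the rest.

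\begin{assumption}[$C$-Randomized Norm]\label{ass:rand}
There is $C>0$ with $\E\bigl[\|Q_tv\|^2\mid x^{t-1}\bigr]\ge C^2\|v\|^2$ for all $t\ge1$ and $v\in T_{x^{t-1}}M$.
\end{assumption}

\begin{theorem}[{Convergence with Randomized Rules \cite[Theorem 5.2]{GH}}]\label{thm:rand}
Let $f$ be $L_f$-smooth, and run Algorithm \ref{alg} with $\alpha_1=1/L_f$ under Assumption \ref{ass:rand}. Put $\Delta_0:=f(x^0)-f^*$.
\begin{enumerate}
\item We have $\E\|\nabla f(x^t)\|\to0$ and $\min_{s\in[t]}\E\|\nabla f(x^{s-1})\|\le\sqrt{2L_f\Delta_0/(C^2t)}$.
\item Almost surely, $\|\nabla f(x^t)\|\to0$ and every limit point of $\{x^t\}$ is stationary.
\item If $f$ is g-convex and $\{x:f(x)\le f(x^0)\}$ has diameter at most $R\in(0,\infty)$, then
\[
\E f(x^t)-f^*\le\frac{2L_fR^2\Delta_0}{2L_fR^2+C^2\Delta_0t}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:rand}]
We may assume $\Delta_0>0$. Let $A_s=\E f(x^{s-1})-f^*$ and $G_s=(\E\|\nabla f(x^{s-1})\|^2)^{1/2}$, so that $\E\|\nabla f(x^{s-1})\|\le G_s$. By \eqref{eq:upper}, step $s$ lowers $f$ by at least $\|Q_s\nabla f(x^{s-1})\|^2/(2L_f)$. Taking expectations gives \eqref{eq:dec} with $\eta=C^2/(2L_f)$ and $\eta'=\infty$. In the setting of item 3, \eqref{eq:convex} also gives $A_s\le RG_s$. Lemma \ref{lem:rates} now yields items 1 and 3. Finally, $\E\sum_{s\ge0}\|\nabla f(x^s)\|^2\le\Delta_0/\eta$, so the series converges almost surely, which gives item 2.
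\end{proof}

In \cite{GH}, item 3 is printed with the sublevel set of the random point $x^1$, although its proof uses that of $x^0$. Appendix \ref{sec:aux} shows that the printed version is also true.

\section{Conclusion}

The convergence of deterministic TSD rests on two bounds for the length of a cycle. The decrease in $f$ bounds it from above, and one block of the gradient bounds it from below. The threshold $\gamma<1/\sqrt m$ says that the gap must be smaller than the share of the gradient that this block is sure to hold. Like the original proof, ours gives $\cO(m^2/t)$ on a general manifold, against $\cO(m/t)$ in Euclidean space \cite{BT}. We do not know whether the extra factor is necessary under Assumption \ref{ass:gap}.

\appendix
\section{Auxiliary Results}\label{sec:aux}

This appendix concerns only the printed form of the randomized theorem. None of the proofs above depends on it.

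\begin{proposition}\label{prop:literal}
Item 3 of Theorem \ref{thm:rand} still holds if $R$ is only an almost sure bound on the diameter of $\{x:f(x)\le f(x^1)\}$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:literal}]
Keep the notation from the proof of Theorem \ref{thm:rand}. We still have $A_s\le RG_s$ for $s\ge2$. So the summation in Lemma \ref{lem:rates} lacks only the inequality $1/A_2-1/A_1\ge\eta/R^2$, in the case $A_2>0$. Put $a=f(x^1)-f^*$ and $G=G_1=\|\nabla f(x^0)\|$, which is positive by \eqref{eq:convex}.

Let $\phi(u)$ be the value of $f-f^*$ at arclength $u$ along a minimizing geodesic from $x^*$ to $x^0$. Smoothness gives $\phi'(u)\le L_fu$, and convexity gives $\phi'(u)\le G$. The function $\phi$ takes the value $a$ at some $u$, and $u\le R$ by the diameter bound. Therefore
\[
a\le\int_0^R\min\{L_fu,G\}\,du .
\]
If $L_fR\le G$, this gives $a\le L_fR^2/2\le GR/2$. Otherwise it gives $a/G+G/(2L_f)\le R$. In both cases $a^2/G^2+a/L_f\le R^2$.

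Projections are contractions, so $C\le1$ and $\eta\le1/L_f$. Jensen's inequality thus gives $A_2^2/G^2+\eta A_2\le R^2$. Since $A_1-A_2\ge\eta G^2$, we conclude that
\[
\Bigl(\frac1{A_2}-\frac1{A_1}\Bigr)^{-1}=\frac{A_2^2}{A_1-A_2}+A_2\le\frac{R^2}{\eta}.\qedhere
\]
\end{proof}

\end{document}
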